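# Oracle Estimation of Symmetry-Constrained Gaussian Graphical Models in Any Dimension

Claude

*Autonomous unpublished manuscript*

We study the oracle property in well-conditioned colored graphical Gaussian models with arbitrarily many variables and color classes. It is governed by the number $s$ of nonzero classes and by an effective degree $\delta$ of the coloring. The SCAD-penalized composite likelihood has the oracle property when $s\delta/n\to0$, which can happen with a single observation, and this condition is sharp. A sequential thresholding estimator has the property, with full Fisher efficiency, once $n$ exceeds $\max(\delta,1)$ by a polylogarithmic factor. For suitable colorings, no estimator is root-$n$ consistent when $n/\delta\to0$.

**Key Words:** Colored graphs; Composite likelihood; Concentration matrix; Efficiency; Model selection; Oracle property.

## 1. INTRODUCTION

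A network can have very many edges and still be described by few parameters. In the RCON models of Højsgaard and Lauritzen (2008), vertices and edges are grouped into color classes, and the concentration matrix is constant on each class. The statistical task is to find the nonzero classes and to estimate them as accurately as if they had been known in advance.

Gao and Massam (2015, Theorems 1 and 2) proved such an oracle property for the composite likelihood with the SCAD penalty of Fan and Li (2001). For a fixed model and $n\to\infty$, some local optimum is root-$n$ consistent, sets the zero classes to zero, and is asymptotically normal with a sandwich covariance. These theorems do not cover a growing number $p$ of variables or a growing number of classes. The sandwich covariance is also larger, in general, than the Fisher bound.

In this article, we let $p$ and the coloring be arbitrary. We assume bounded eigenvalues and a minimal signal strength, but no incoherence condition. We first extend the theorems of Gao and Massam to the range $n\gg s\delta$, and show that their estimator can fail as soon as this condition does. We then construct an explicit estimator that removes the factor $s$, up to logarithms, and attains the Fisher bound of the true submodel for every linear functional. A lower bound shows that the remaining factor $\delta$ cannot be removed.

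Several later or related works treat parts of this problem. For a known colored graph, Li, Gao, and Massam (2016) obtained normality for fixed $p$ and consistency for growing $p$. Li, Sun, and Wang (2020) estimated the coloring itself and left the asymptotic theory open. Shah and Chandrasekaran (2012) proved selection consistency under group symmetry and incoherence. Wang and Gao (2025) proved it for a Gaussian composite likelihood under incoherence, with $n$ larger than both $p$ and the squared number of nonzero edge parameters. For Ising models, Xue, Zou, and Cai (2012) showed that the oracle estimator is a local SCAD solution, and Dagan et al. (2021) gave rates from one observation. Deb (2025) proved limit theorems for pseudolikelihood with a fixed number of parameters.

For uncolored graphs, selection alone is possible with $n$ linear in the maximal degree, up to a logarithm (Misra, Vuffray, and Lokhov 2020). Results on oracle estimation ask for more. Sun et al. (2017) need $n$ larger than the number of edges, and Loh and Wainwright (2017) need $n$ larger than the squared degree. The entrywise normality of Ren et al. (2015) requires no signal condition, but it also needs the squared degree and has the variance of the unrestricted model. In this special case, our Theorem 2 gives the oracle variance with $n$ nearly linear in the degree. The obstacle is a second-order bias. For other ways of correcting such biases, see Lin et al. (2024) and Chang and Kuchibhotla (2026).

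Section 2 sets up the model and defines $\delta$. Section 3 presents the two estimators and their oracle properties. Section 4 gives the lower bounds, and Section 5 works out three families of colorings. All proofs are in the supplementary materials, which follow the conclusion.

## 2. PRELIMINARIES

### 2.1 RCON MODELS AND THEIR EFFECTIVE DEGREE

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}A=(A+A^\top)/2$. The Frobenius, operator and Euclidean norms are $\|\cdot\|_F$, $\|\cdot\|$ and $|\cdot|$.

Take a graph on $p$ vertices whose vertices and edges are partitioned into classes, $m$ in all. Put $w_a=|V_a|^{1/2}$ for a vertex class $V_a$ and $w_a=(2|E_a|)^{1/2}$ for an edge class $E_a$. Let $A_a$ be the symmetric 0–1 indicator matrix of class $a$, divided by $w_a$. These matrices are orthonormal. The RCON model consists of the laws $N_p(0,\Theta^{-1})$ with
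$$\Theta=\sum_{a=1}^m\beta_aA_a,\qquad \beta_a=w_a\theta_a,$$
where $\theta_a$ is the common value of the entries in class $a$.

We observe $n$ independent vectors $x^{(i)}$ with concentration matrix $\Theta_0=\Sigma^{-1}$, and set $C=n^{-1}\sum_ix^{(i)}x^{(i)\top}$. We assume throughout that
$$I\preceq\Theta_0\preceq KI\tag{1}$$
for a constant $K$. Any fixed eigenvalue bounds take this form after rescaling the data. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $K$.

Let $z$ consist of the vertex classes and the nonzero edge classes, and let $s=|z|$. Let $\beta_{\min}$ be the least $|\beta_{0a}|$ over the nonzero edge classes. Write $\mathcal S$ and $\mathcal S_z$ for the spans of all the $A_a$ and of those with $a\in z$. The orthogonal projections onto them are $\Pi$ and $\Pi_z$. For a matrix $U$, put $[U]_a=\langle A_a,U\rangle$. We identify $s\times s$ matrices with operators on $\mathcal S_z$.

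The *effective degree* is
$$\delta=\|M\|,\qquad M=\sum_{a\in z}A_a^2 .$$
This is the variance parameter familiar from matrix concentration inequalities. Since $\operatorname{tr}M=s$, we have $\delta\ge s/p$. For every matrix $F$ and every $B\in\mathcal S_z$,
$$\sum_{a\in z}\|A_aF\|_F^2\le\delta\|F\|_F^2,\qquad \|B\|\le\sqrt\delta\,\|B\|_F.\tag{2}$$

### 2.2 COMPOSITE LIKELIHOOD

Up to a constant, the conditional composite log-likelihood (Besag 1974) is $-nL$, where
$$L(\Theta)=\frac12\sum_{j=1}^p\left\{\frac{(\Theta C\Theta)_{jj}}{\theta_{jj}}-\log\theta_{jj}\right\}.\tag{3}$$
Its domain is the set of matrices in $\mathcal S$ with positive diagonal. In the coordinates $\beta_z$, let $H_{zz}$ be the expected Hessian of $L$ at $\Theta_0$, and let $V_{zz}$ be $n$ times the covariance of its gradient.

The Fisher information of one observation in the true submodel is $J/2$, where $JB=\Pi_z(\Sigma B\Sigma)$ for $B\in\mathcal S_z$. The efficient covariance is therefore $2J^{-1}$, and $2J^{-1}\preceq H_{zz}^{-1}V_{zz}H_{zz}^{-1}$.

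## 3. ORACLE ESTIMATION

### 3.1 THE PENALIZED COMPOSITE LIKELIHOOD ESTIMATOR

Let $p_\lambda$ be the SCAD penalty. It equals $\lambda t$ on $[0,\lambda]$ and is constant on $[3.7\lambda,\infty)$. Given weights $v_a>0$, consider
$$Q(\Theta)=nL(\Theta)+n\sum_{\text{edge classes }a}p_\lambda(v_a|\beta_a|).$$
The choice $v_a=1/w_a$ is the criterion of Gao and Massam (2015). The choice $v_a=1$ adapts it to unequal class sizes. The *oracle estimator* $\tilde\Theta$, with coordinates $\tilde\beta$, is the minimizer of $L$ over $\mathcal S_z$.

### 3.2 A SEQUENTIAL ESTIMATOR

The equation $\operatorname{sym}(C\Theta)=I$ holds in expectation at $\Theta_0$. It is the score matching equation of Hyvärinen (2005), which Forbes and Lauritzen (2015) applied to RCON models. Because it is linear in $\Theta$, iterating it on fresh data creates no second-order bias.

Suppose that $K$ is known and that 3 divides $n$. Put
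$$\ell=\log(mn),\qquad T=\lceil2K\ell\rceil,\qquad b=\lfloor n/(3T+3)\rfloor .$$
Let $\operatorname{clip}(Z)$ be the matrix obtained by truncating the eigenvalues of $Z$ to $[1/2,2K]$. Let $\tau$ be the SCAD thresholding rule at level $\lambda$. We use only that $\tau(x)$ lies between $0$ and $x$, vanishes for $|x|\le\lambda$, and equals $x$ for $|x|\ge4\lambda$.

Split the sample into three equal folds, with sample covariances $C^{(1)},C^{(2)},C^{(3)}$. Within each fold, take disjoint batches of size $b$, with sample covariances $C_0,\dots,C_T$. The first two steps below are run on each fold separately.

- **Initial step.** Let $Z_0$ minimize $\langle C_0,Z\rangle-\log\det Z$ over $Z\in\mathcal S$ with $I\preceq Z\preceq KI$.
- **Thresholding step.** For $t=1,\dots,T$, put $Y_t=\operatorname{clip}(Z_{t-1})$ and $U_t=Y_t+I-\operatorname{sym}(C_tY_t)$. Define $Z_t\in\mathcal S$ by $[Z_t]_a=\tau([U_t]_a)$ for edge classes and $[Z_t]_a=[U_t]_a$ for vertex classes.
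- **Correction step.** Let $Z^{(k)}$ be the output $Z_T$ of fold $k$. Let $\hat z$ consist of the vertex classes and the nonzero edge classes of $Z^{(1)}$. Put $W_k=\operatorname{clip}(Z^{(k)})^{-1}$ and $\hat J_kB=\Pi_{\hat z}(W_kBW_k)$ on $\mathcal S_{\hat z}$. The estimator $\hat\Theta$, with coordinates $\hat\beta$, is the average over the three cyclic permutations $(i,j,k)$ of
$$\hat\Theta^{(i)}=\Pi_{\hat z}Z^{(j)}-\hat J_k^{-1}\Pi_{\hat z}\{W_k(Z^{(j)}C^{(i)}-I)\}.\tag{4}$$

No nonconvex problem has to be solved. The construction borrows iterative thresholding (Blumensath and Davies 2009), the use of a fresh batch at each iteration (as in Jain, Netrapalli, and Sanghavi 2013), and cross-fitting with a separate fold for each preliminary estimate (Newey and Robins 2018).

### 3.3 ASYMPTOTIC PROPERTIES

Limits are taken along sequences of models in which everything except $K$ may vary. In Theorem 1, $n$ need not tend to infinity. Put
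$$\omega=\sqrt{\log(2m)/n}+\log(2m)/n .$$

**Theorem 1.** Suppose that $s\delta/n\to0$ and that
$$\min_{a\notin z}\frac{\lambda v_a}{\omega}\to\infty,\qquad \min_{\text{edge classes }a\in z}\frac{|\beta_{0a}|-3.7\lambda/v_a}{\omega}\to\infty.\tag{5}$$
With probability tending to one, $\tilde\Theta$ exists, is unique and positive definite, and is a strict local minimizer of $Q$. Moreover, $|\tilde\beta-\beta_0|=O_p(\sqrt{s/n})$, and for any deterministic unit vectors $c\in\mathbb R^s$,
$$\frac{\sqrt n\,c^\top(\tilde\beta_z-\beta_{0z})}{(c^\top H_{zz}^{-1}V_{zz}H_{zz}^{-1}c)^{1/2}}\to N(0,1).\tag{6}$$

For a fixed model, $\lambda\to0$ and $\sqrt n\lambda\to\infty$ imply (5). Theorem 1 therefore contains both theorems of Gao and Massam. With $v_a=1$, a suitable $\lambda$ exists whenever $\beta_{\min}/\omega\to\infty$.

The denominator in (6) is of order one, so an edge parameter $\theta_a$ has standard error of order $(n|E_a|)^{-1/2}$. This agrees with the improvement with $p$ that Gao and Massam observed in their simulations.

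Our main result removes the factor $s$ and the loss of efficiency.

**Theorem 2.** Let $d=\max(\delta,1)$. There are constants $\kappa_0,\kappa_1$, depending only on $K$, with the following property. Suppose that
$$n\ge\kappa_0d\ell^3,\qquad \frac{\kappa_0\ell}{\sqrt n}\le\lambda\le\frac{\beta_{\min}}{21K}.\tag{7}$$

(a) With probability at least $1-\kappa_1/n$, we have $\hat z=z$, $\|\hat\Theta-\Theta_0\|\le\kappa_1\sqrt{d\ell^3/n}$, and
$$\max_{a\in z}\left|\big[\hat\Theta-\Theta_0+J^{-1}\Pi_z(C-\Sigma)\big]_a\right|\le\kappa_1\frac{\sqrt{d\ell^5}}{n}.$$

(b) For every unit vector $c\in\mathbb R^s$, with $\Phi$ the standard normal distribution function,
$$\sup_x\left|\Pr\left\{\frac{\sqrt n\,c^\top(\hat\beta_z-\beta_{0z})}{(2c^\top J^{-1}c)^{1/2}}\le x\right\}-\Phi(x)\right|\le\kappa_1\sqrt{\frac{d\ell^5}{n}}.$$

Thus, under (7) and $d\ell^5/n\to0$, the estimator selects the true model, satisfies $|\hat\beta-\beta_0|=O_p(\sqrt{s/n})$, and is efficient for every linear functional. The dimension $p$ does not appear in the conditions, and $s$ may be much larger than $n$.

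## 4. REMARKS ON THE NECESSITY OF THE CONDITIONS

The change of estimator in Theorem 2 is needed. Outside the range of Theorem 1, the composite likelihood can have a bias of the kind described by Neyman and Scott (1948).

**Theorem 3.** Consider any sequence of models with one vertex class, $s\ge2$, $\delta\le n$ and $np\to\infty$. Suppose that $s^2/(np)$ is bounded away from zero. If $\tilde\Theta$ exists with probability tending to one, then (6) fails for the vertex coordinate.

When $\delta$ is of its least possible order $s/p$, we have $s^2/(np)\asymp s\delta/n$. For all such sequences with one vertex class, $s\ge2$, $\delta\le n$ and $np\to\infty$, the condition $s\delta/n\to0$ is therefore necessary and sufficient for (6) to hold for all $c$.

The next result applies to every estimator, even when $z$ is known and all signals are strong.

**Theorem 4.** Let $r$ be an integer with $2\le r\le n^2$. There are a coloring with $m=2r+3$ classes, an edge class $a$, and a finite family of concentration matrices with the following properties. Each matrix satisfies (1) with $K=81$, has all classes nonzero, and has $\beta_{\min}\ge1$ and $\delta\asymp r$. For every estimator $\check\beta_a$, some member of the family satisfies
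$$\Pr\left\{\sqrt n\,|\check\beta_a-\beta_{0a}|\ge\tfrac13\sqrt{r/n}\right\}\ge\tfrac13 .$$

The sample size in Theorem 2 is thus optimal in its dependence on $\delta$, up to powers of $\ell$.

The signal conditions are also close to necessary. Suppose that there are $l$ edge classes, and consider the matrices $2I+\beta A_a$ with $0<\beta\le1$. Their sample laws have Kullback–Leibler divergence at most $n\beta^2/4$ from that of $2I$. By Fano's inequality, consistent selection is impossible if $l\to\infty$ and $\beta\le\sqrt{\log l/n}$.

## 5. SOME EXAMPLES

**Clustered dense networks.** Take $k$ clusters. Give each cluster one vertex class and one internal edge class, and give each pair of clusters one edge class. Let $u_i$ be the normalized indicator vector of cluster $i$. The class joining clusters $i$ and $j$ has $A_a^2=(u_iu_i^\top+u_ju_j^\top)/2$. Hence $\delta\le2+k/2$, whatever the cluster sizes. Theorem 1 applies when $n\gg k^3$. Theorem 2 gives efficiency when $n\gg k\log^5(kn)$.

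**Stationary fields on a cycle.** Let $p$ be odd, and take one vertex class and one edge class for each lag. Then $s/p\le\delta\le(2s-1)/p\le1$. For $s\ge2$ and $p\to\infty$, Theorems 1 and 3 show that (6) holds for all $c$ exactly when $s^2=o(np)$. This includes the case $n=1$.

**Uncolored graphs.** If every class is a singleton, then $M$ is diagonal and $\delta=1+d_{\max}/2$, where $d_{\max}$ is the maximal degree of the true graph. Theorem 2 gives the oracle Fisher bound for every linear functional when $n\gg(1+d_{\max})\log^5(pn)$.

## 6. CONCLUSION

The oracle property of RCON models has two sample size thresholds. The penalized composite likelihood reaches it at $n\gg s\delta$. A sequential estimator reaches it at $\max(\delta,1)$, up to logarithms, and is fully efficient.

Several limitations remain. Theorem 1, like the original result, concerns a local minimizer. Theorem 2 needs known eigenvalue bounds, its powers of $\ell$ are not claimed to be optimal, and its signal condition is $\ell/\sqrt n$ rather than $\sqrt{\log m/n}$. Theorem 4 is a worst-case statement over colorings. We have not treated RCOR models or unknown colorings.

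## SUPPLEMENTARY MATERIALS

### S.1 AUXILIARY RESULTS

Let $\hat C$ be the sample covariance of $b$ observations. For a fixed matrix $F$, put $\zeta=\langle F,\hat C-\Sigma\rangle$ and $f=\|F\|_F$. Then $\zeta=b^{-1}\sum_{i,j}\mu_j(g_{ij}^2-1)$, where the $g_{ij}$ are independent standard normal variables and the $\mu_j$ are the eigenvalues of $\operatorname{sym}(\Sigma^{1/2}F\Sigma^{1/2})$. Since $\sum_j\mu_j^2\le f^2$, we have $\operatorname{var}\zeta\le2f^2/b$ and
$$\mathbb Ee^{u\zeta}\le\exp(2u^2f^2/b)\quad\text{for }|u|f\le b/4.\tag{8}$$
By Chernoff's bound, any variable satisfying (8) obeys
$$\Pr\{|\zeta|>5f(\sqrt{x/b}+x/b)\}\le2e^{-x}.\tag{9}$$
By the Berry–Esseen theorem, the Kolmogorov distance between the standardized $\zeta$ and $N(0,1)$ is at most a constant times
$$\max_j|\mu_j|\Big/\Big(b\sum_j\mu_j^2\Big)^{1/2}.\tag{10}$$

We use two further standard results.

*Hypercontractivity.* A polynomial of bounded degree in Gaussian variables has $L^4$ norm at most a constant times its $L^2$ norm (Nourdin and Peccati 2012, Chapter 2).

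*Noncommutative Khintchine inequality* (Pisier 2003, Section 9.8). If $X$ is a rectangular matrix with centered jointly Gaussian entries and $q\ge2$, then
$$(\mathbb E\|X\|^q)^{1/q}\lesssim\sqrt q\,\max\big\{\operatorname{tr}[(\mathbb EXX^\top)^{q/2}],\ \operatorname{tr}[(\mathbb EX^\top X)^{q/2}]\big\}^{1/q}.\tag{11}$$
If both expectations have norm at most $\sigma^2$ and trace at most $s\sigma^2$, and $q\ge\log s$, then the right side is $\lesssim\sqrt q\,\sigma$.

Call a deterministic family $(B_a)_{a\in z}$ of symmetric matrices *regular* if
$$\Big\|\sum_ac_aB_a\Big\|_F\lesssim|c|\ \text{ for all }c,\qquad \Big\|\sum_aB_a^2\Big\|\lesssim\delta.$$
The family $\bar B_a=\Sigma^{1/2}B_a\Sigma^{1/2}$ is then regular too. A *regular noise* is a matrix $\sum_{a\in z}y_aA_a$ with $y_a=\langle B_a,\hat C-\Sigma\rangle$ for a regular family.

**Lemma 1.** Let $\mathcal L$ be an operator on $\mathcal S_z$ and let $F_1,F_2$ be matrices, all of operator norm $\lesssim1$. Then $B_a=\operatorname{sym}\{F_1(\mathcal LA_a)F_2\}$ is regular. The sum of two regular families is regular.

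*Proof.* The first requirement follows from orthonormality. For a vector $u$, the sum $\sum_a|(\mathcal LA_a)u|^2$ is the squared Hilbert–Schmidt norm of $\mathcal L$ followed by $B\mapsto Bu$. It is therefore at most $\|\mathcal L\|^2u^\top Mu$, so $\sum_a(\mathcal LA_a)^2\preceq\|\mathcal L\|^2M$. The claims now follow from $(\operatorname{sym}X)^2\preceq(XX^\top+X^\top X)/2$ and $(B+B')^2\preceq2B^2+2B'^2$. ∎

**Lemma 2.** Let $y_a$ be the coefficients of a regular noise built from $n\ge\delta$ observations. Let $f_a$, $a\in z$, be all linear forms, or all centered quadratic forms, in those observations. Then
$$\operatorname{var}\Big(\sum_ay_af_a\Big)\lesssim\frac1n\sum_a\mathbb Ef_a^2 .$$

*Proof.* Stack the whitened observations into one standard Gaussian vector. Let $I_r(F)$ be the multiple Wiener integral of the symmetrization of an $r$-tensor $F$, so that $\mathbb EI_r(F)^2\le r!\|F\|_F^2$. Then $y_a=I_2(B'_a)$, where $B'_a$ is block diagonal with $n$ blocks $\bar B_a/n$. We have $\|\sum c_aB'_a\|_F^2\lesssim|c|^2/n$ and $\|\sum B_a'^2\|\lesssim\delta/n^2\le1/n$.

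Write $f_a=I_1(F_a)$ with $F_a$ a vector, or $f_a=I_2(F_a)$ with $F_a$ symmetric. In the two cases, the product formula (Nourdin and Peccati 2012, Chapter 2) gives
$$y_af_a=I_3(B'_a\otimes F_a)+2I_1(B'_aF_a),$$
$$y_af_a=I_4(B'_a\otimes F_a)+4I_2(B'_aF_a)+2\operatorname{tr}(B'_aF_a).$$
The first bound on $(B'_a)$, applied to each entry of the $F_a$, gives $\|\sum B'_a\otimes F_a\|_F^2\lesssim n^{-1}\sum\|F_a\|_F^2$. The second gives the same bound for $\|\sum B'_aF_a\|_F^2$. Finally, $\|F_a\|_F^2\le\mathbb Ef_a^2$. ∎

**Lemma 3.** Let $\Delta$ be a regular noise built from $b\ge d$ observations, and let $q\ge\max(2,\log s)$. Then $\|\Delta\|\lesssim q\sqrt{d/b}$ with probability at least $1-e^{-q}$.

*Proof.* Write $y_a=\langle\bar B_a,G^\top G/b-I\rangle$, with $G$ a standard Gaussian $b\times p$ matrix. Let $G'$ be an independent copy. By Jensen's inequality, replacing $I$ by $G'^\top G'/b$ can only increase $\mathbb E\|\Delta\|^q$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent and standard Gaussian, and the replacement turns $\Delta$ into
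$$X=\frac2b\sum_{a\in z}\langle G_+\bar B_a,G_-\rangle A_a.$$

Let $\Xi$ be the matrix with columns $\operatorname{vec}(G_+\bar B_a)$. Given $G_+$, the coefficients of $X$ are Gaussian with covariance $4\Xi^\top\Xi/b^2$. Hence $\mathbb E(X^2\mid G_+)\preceq4\|\Xi\|^2M/b^2$, and (11) yields
$$(\mathbb E\|X\|^q)^{1/q}\lesssim\frac{\sqrt{qd}}{b}(\mathbb E\|\Xi\|^q)^{1/q}.$$
Regularity gives $\|\mathbb E\,\Xi^\top\Xi\|\lesssim b$, $\|\mathbb E\,\Xi\Xi^\top\|=\|\sum\bar B_a^2\|\lesssim b$, and $\mathbb E\|\Xi\|_F^2\lesssim sb$. A second use of (11) gives $(\mathbb E\|\Xi\|^q)^{1/q}\lesssim\sqrt{qb}$. Markov's inequality completes the proof. ∎

### S.2 PROOF OF THEOREM 1

Write $D_B$ for the diagonal part of $B$. Put $P_\Theta=\Theta D_\Theta^{-1}$ and $R_\Theta(B)=B-P_\Theta D_B$. Differentiating (3) in symmetric directions $B$ and $\Delta$ gives
$$L'(\Theta)[B]=\operatorname{tr}(BCP_\Theta)-\tfrac12\operatorname{tr}(D_BP_\Theta^\top CP_\Theta)-\tfrac12\operatorname{tr}(D_BD_\Theta^{-1}),$$
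$$L''(\Theta)[B,\Delta]=\operatorname{tr}\{R_\Theta(B)^\top CR_\Theta(\Delta)D_\Theta^{-1}\}+\tfrac12\operatorname{tr}(D_BD_\Delta D_\Theta^{-2}).$$
In particular, $L$ is convex.

At $\Theta_0$ we write $D$, $P$ and $R$, and put $\hat H=L''(\Theta_0)$ and $H=\mathbb E\hat H$. Then $I\preceq D\preceq KI$, $\|P\|\le K$ and $\Sigma P=D^{-1}$. With $\Psi(B)=\operatorname{sym}(PB)-\frac12PD_BP^\top$, we have
$$L'(\Theta_0)[B]=\langle\Psi(B),C-\Sigma\rangle,\qquad\langle\Psi(B),\Sigma B\Sigma\rangle=H[B,B]\asymp\|B\|_F^2.\tag{12}$$
Both sides of the second equality equal $\operatorname{tr}(B\Sigma BD^{-1})-\frac12\operatorname{tr}(D_B^2D^{-2})$. The lower bound on $H$ follows from $\|B\|_F\le\|R(B)\|_F+K\|D_B\|_F$. It follows from (12) that $\|\Psi(B)\|_F\asymp\|B\|_F$.

For $\Delta\in\mathcal S_z$, with $e_j$ the coordinate vectors, define
$$\varphi_j(\Delta)=\Delta_{jj}^2+|C^{1/2}R(\Delta)e_j|^2,\qquad\varphi(\Delta)=\Big\{\sum_j\varphi_j(\Delta)^2\Big\}^{1/2}.$$
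Also put $f_{aa'}=(\hat H-H)[A_a,A_{a'}]=\langle G_{aa'},C-\Sigma\rangle$, where $G_{aa'}=R(A_{a'})D^{-1}R(A_a)^\top$. The matrix $R(A_a)$ equals $A_a$ or $(I-P)A_a$. Hence (2) gives, for every class $a$,
$$\sum_{a'\in z}\|G_{aa'}\|_F^2\lesssim\delta.\tag{13}$$

**Lemma 4.** If $\delta\le n$ and $\Delta$ is a regular noise built from $C$, then
$$\{\mathbb E\varphi_j(\Delta)^2\}^{1/2}\lesssim\frac{M_{jj}}n,\qquad\mathbb E\sum_{a\in z}\{(\hat H-H)[A_a,\Delta]\}^2\lesssim\frac{s\delta}{n^2}.$$

*Proof.* The covariance matrix of $(y_a)$ has norm $\lesssim1/n$, so $\mathbb E\Delta_{jj}^2\lesssim M_{jj}/n$. Next, $|C^{1/2}R(\Delta)e_j|^2$ is the average over $i$ of the square of $\sum_ay_a\,x^{(i)\top}R(A_a)e_j$. This sum is odd in the data and so has mean zero. By Lemma 2, its variance is $\lesssim n^{-1}\sum_a|A_ae_j|^2=M_{jj}/n$. Hypercontractivity and Minkowski's inequality give the first bound.

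For the second, $(\hat H-H)[A_a,\Delta]=\sum_{a'}y_{a'}f_{aa'}$ has variance $\lesssim\delta/n^2$, by Lemma 2 and (13). Its mean is
$$\frac2n\langle F_*,R(A_a)\rangle,\qquad F_*=\sum_{a'\in z}\Sigma B_{a'}\Sigma R(A_{a'})D^{-1}.$$
Here $\|F_*\|_F^2\le\|\sum B_{a'}^2\|\sum\|R(A_{a'})\|_F^2\lesssim s\delta$. Since $R$ is bounded and the $A_a$ are orthonormal, Bessel's inequality bounds the sum of the squared means by a constant times $s\delta/n^2$. ∎

*Step 1: a deterministic expansion.* Let $\Theta=\Theta_0+\Delta$ with $\varphi(\Delta)\le1/4$. Then the diagonal entries of $\Theta$ lie in $[1/2,2K]$, and $F:=P_\Theta-P=R(\Delta)D_\Theta^{-1}$. Substitution shows that $L'(\Theta)[B]-L'(\Theta_0)[B]-\hat H[B,\Delta]$ equals
$$-\operatorname{tr}\{R(B)^\top CFD_\Delta D^{-1}\}-\tfrac12\operatorname{tr}(D_BF^\top CF)-\tfrac12\operatorname{tr}(D_BD_\Delta^2D^{-2}D_\Theta^{-1}).$$
By the Cauchy–Schwarz inequality,
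$$\big|L'(\Theta)[B]-L'(\Theta_0)[B]-\hat H[B,\Delta]\big|\lesssim\hat H[B,B]^{1/2}\varphi(\Delta).\tag{14}$$
Also, $R_\Theta(B)=R(B)-FD_B$ and $\|C^{1/2}FD_B\|_F^2\lesssim\varphi(\Delta)\|B\|_F^2$. Therefore
$$\hat H[B,B]\lesssim L''(\Theta)[B,B]+\varphi(\Delta)\|B\|_F^2.\tag{15}$$

*Step 2: the oracle estimator.* Put $\rho=\sqrt{s\delta/n}\to0$. Define $\Delta_1\in\mathcal S_z$ by
$$H[B,\Delta_1]=-L'(\Theta_0)[B]\quad\text{for all }B\in\mathcal S_z.\tag{16}$$
Its coefficients are $-\langle\Psi(H_{zz}^{-1}A_a),C-\Sigma\rangle$. The map $B\mapsto D_B$ is an orthogonal projection within $\mathcal S_z$, so $\Delta_1$ is a regular noise by Lemma 1. In particular, $\|\Delta_1\|_F=O_p(\sqrt{s/n})$. Since $\sum_jM_{jj}^2\le s\delta$, Lemma 4 gives $\varphi(\Delta_1)=O_p(\rho/\sqrt n)$.

By (13), $\mathbb E\sum_{a,a'\in z}f_{aa'}^2\lesssim\rho^2$. Thus, with probability tending to one, $\hat H[B,B]\asymp\|B\|_F^2$ on $\mathcal S_z$. On this event, for $B\in\mathcal S_z$,
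$$\varphi(\Delta_1+B)\le2\varphi(\Delta_1)+2\sum_j\varphi_j(B)\lesssim\varphi(\Delta_1)+\|B\|_F^2.$$
So $\varphi(\Delta_1+B)=O_p(\rho/\sqrt n)$ uniformly over $\|B\|_F\le\sqrt{\rho/n}$. By (15), $L$ is strongly convex, with modulus $\gtrsim1$, on the ball of that radius about $\Theta_0+\Delta_1$ in $\mathcal S_z$.

By (14), (16) and Lemma 4, the gradient within $\mathcal S_z$ at the center has norm $O_p(\rho/\sqrt n)$. This is of smaller order than the radius. By convexity, with probability tending to one $L$ has a unique minimizer over $\mathcal S_z$, and
$$\tilde\Theta=\Theta_0+\Delta_1+\Delta_2,\qquad\|\Delta_2\|_F=O_p(\rho/\sqrt n).\tag{17}$$
This gives the stated rate. By (2), $\|\tilde\Theta-\Theta_0\|=O_p(\rho)$, which gives positive definiteness.

*Step 3: local minimality.* By (9) and (17), $\max_a|\tilde\beta_a-\beta_{0a}|=O_p(\omega)$. For $a\notin z$, the derivative $L'(\tilde\Theta)[A_a]$ is the sum of
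$$\{L'(\Theta_0)[A_a]+H[A_a,\Delta_1]\}+H[A_a,\Delta_2]+(\hat H-H)[A_a,\Delta_1+\Delta_2]$$
and the remainder in (14). We bound the four terms uniformly in $a$.

- The term in braces is $\langle F,C-\Sigma\rangle$ for a fixed $F$ with $\|F\|_F\lesssim1$. It is $O_p(\omega)$ by (9).
- The second term is $O_p(\rho/\sqrt n)$.
- Take $q=\max(2,\log m)$. By (9), (13) and Minkowski's inequality, $(\sum_{a'\in z}f_{aa'}^2)^{1/2}$ has $L^q$ norm $\lesssim\omega\sqrt\delta$. Since $m^{1/q}\le e$, so does its maximum over $a$. The third term is therefore $O_p(\omega\rho)$.
- By (9), $\max_a\hat H[A_a,A_a]=O_p(1+\omega)$. The remainder is $O_p\{(1+\omega)^{1/2}\rho/\sqrt n\}=o_p(\omega)$.

By (5), with probability tending to one, $|L'(\tilde\Theta)[A_a]|<\lambda v_a$ for all $a\notin z$, and $v_a|\tilde\beta_a|>3.7\lambda$ for all edge classes in $z$. Near $\tilde\Theta$, the function $Q/n$ then equals $L+\sum_{a\notin z}\lambda v_a|\beta_a|$ plus a constant. By convexity, it is strictly larger at nearby points outside $\mathcal S_z$. Within $\mathcal S_z$ the same holds by uniqueness.

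*Step 4: normality.* Let $A=\sum_ac_aA_a$ and $B=H_{zz}^{-1}A$. Then $\langle A,\Delta_1\rangle=-\langle\Psi(B),C-\Sigma\rangle$, which has variance $c^\top H_{zz}^{-1}V_{zz}H_{zz}^{-1}c/n$. By (12) and (2), $\|\Psi(B)\|_F\asymp1$ and $\|\Psi(B)\|\lesssim\sqrt\delta$. The variance is thus of order $1/n$, and (10) is $\lesssim\sqrt{\delta/n}\to0$. Together with (17), this proves (6). ∎

### S.3 PROOF OF THEOREM 2

Put $\eta=1/(4K)$ and $\varepsilon=\ell\sqrt{d/b}$. For large $\kappa_0$, condition (7) gives $b\asymp n/\ell$, $b\ge\max(d,\ell)$, and
$$\varepsilon\asymp\sqrt{d\ell^3/n}\le\kappa_0^{-1/2},\qquad\sqrt{\ell/b}\lesssim\lambda/\kappa_0.$$
The implied constants below do not depend on $\kappa_0$. We apply (9) with $x=3\ell$ and Lemma 3 with $q=3\ell$, a total of $O(mT+T^2)$ times. All the resulting bounds hold together with probability $1-O(1/n)$.

*Step 1: an oracle recursion.* Work within one fold. On symmetric matrices define
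$$\mathcal TB=B-\operatorname{sym}(\Sigma B),\qquad\xi_t(B)=\operatorname{sym}\{(C_t-\Sigma)B\}.$$
In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i\in[1/K,1]$, the map $\mathcal T$ multiplies entry $(i,j)$ by $1-(\sigma_i+\sigma_j)/2$. It is therefore self-adjoint, with norm at most $1-4\eta$ for the Frobenius inner product. The thresholding step can be written
$$U_t=\Theta_0+\mathcal T(Y_t-\Theta_0)-\xi_t(Y_t).\tag{18}$$

We compare it with a recursion that starts at the truth and knows $z$. Let $N_0=0$, $Y_t^\circ=\operatorname{clip}(\Theta_0+N_{t-1})$, and
$$N_t=\Pi_z\mathcal TN_{t-1}-\Pi_z\xi_t(Y_t^\circ)=-\sum_{t'=1}^t(\Pi_z\mathcal T)^{t-t'}\Pi_z\xi_{t'}(Y_{t'}^\circ).$$
Each $Y_{t'}^\circ$ depends only on earlier batches and has norm at most $2K$.

Fix a matrix $F$. Given the earlier batches, the term of index $t'$ in $\langle F,N_t\rangle$ satisfies (8) with $f=2K(1-4\eta)^{t-t'}\|F\|_F$. By successive conditioning, $\langle F,N_t\rangle$ satisfies (8) with $f\lesssim\|F\|_F$.

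Next fix an operator $\mathcal L$ on $\mathcal S_z$. By Lemma 1, the term of index $t'$ in $\mathcal LN_t$ is conditionally $\|\mathcal L\|(1-4\eta)^{t-t'}$ times a regular noise. We apply Lemma 3 to each term and sum the geometric series. For fixed $F$ and $\mathcal L$, these two arguments give the high-probability bounds
$$|\langle F,N_t\rangle|\lesssim\sqrt{\ell/b}\,\|F\|_F,\qquad\|\mathcal LN_t\|\lesssim\varepsilon\|\mathcal L\|.\tag{19}$$

Put $\Delta_t=Y_t-Y_t^\circ$. Both $Y_t$ and $\Delta_t$ are independent of $C_t$. Hence (9) gives
$$|[\xi_t(Y_t)]_a|\lesssim\sqrt{\ell/b},\qquad|[\xi_t(\Delta_t)]_a|\lesssim\sqrt{\ell/b}\,\|A_a\Delta_t\|_F.$$
By (2), the second bound implies $\|\Pi_z\xi_t(\Delta_t)\|_F\lesssim\sqrt{\delta\ell/b}\,\|\Delta_t\|_F$. Use also (19), with $F=A_a$, with $F=\mathcal TA_a$, and with $\mathcal L$ the identity. For large $\kappa_0$, we obtain for all $t\le T$ and all $a$
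$$\|N_t\|\le\tfrac12,\qquad|[N_t]_a|\le\lambda,\qquad|[\mathcal TN_{t-1}-\xi_t(Y_t)]_a|\le\eta\lambda,\qquad\|\Pi_z\xi_t(\Delta_t)\|_F\le\eta\|\Delta_t\|_F.\tag{20}$$
In particular, $Y_t^\circ=\Theta_0+N_{t-1}$.

*Step 2: contraction toward the oracle recursion.* Let $r_t=\|Z_t-\Theta_0-N_t\|_F$. Clipping is the Frobenius projection onto a convex set, so $\|\Delta_t\|_F\le r_{t-1}$. Put
$$h_a=[\mathcal T\Delta_t-\Pi_z\xi_t(\Delta_t)]_a,\qquad u_a=[U_t]_a,\qquad o_a=[\Theta_0+N_t]_a.$$
By (20), $|h|\le(1-3\eta)r_{t-1}$. We claim that $|[Z_t]_a-o_a|\le|h_a|/(1-\eta)$ for every class $a$.

Suppose that $a\notin z$. Then $o_a=0$, and $|u_a-h_a|\le\eta\lambda$ by (18) and (20). If $|u_a|\le\lambda$, then $\tau(u_a)=0$. Otherwise $|u_a|\le|h_a|+\eta|u_a|$, and the claim follows from $|\tau(u_a)|\le|u_a|$.

Suppose that $a\in z$. Then $u_a=o_a+h_a$. This settles vertex classes, and edge classes with $|u_a|\ge4\lambda$. For any other edge class in $z$, (7) and (20) give $|o_a|\ge20K\lambda$, so $|h_a|\ge16K\lambda=4\lambda/\eta$. Hence
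$$|\tau(u_a)-o_a|\le|h_a|+4\lambda\le(1+\eta)|h_a|,$$
which proves the claim.

It follows that
$$r_t\le\frac{1-3\eta}{1-\eta}\,r_{t-1}\le\Big(1-\frac1{2K}\Big)r_{t-1}.$$
The objective in the initial step is $K^{-2}$-strongly convex on its feasible set, which contains $\Theta_0$. By (9),
$$r_0\le2K^2\|\Pi(C_0-\Sigma)\|_F\lesssim\sqrt m.$$
Our choice of $T$ then gives $r_{T-1},r_T\lesssim\sqrt m\,e^{-\ell}\le1/n$.

For $a\notin z$ we now have $|[U_T]_a|\le\eta\lambda+r_{T-1}\le\lambda$. For edge classes in $z$ we have $|[Z_T]_a|\ge20K\lambda-r_T>0$. Thus every fold selects $z$, and
$$Z_T=\Theta_0+N_T+N',\qquad N'\in\mathcal S_z,\qquad\|N'\|_F\lesssim1/n,\qquad\|Z_T-\Theta_0\|\lesssim\varepsilon.\tag{21}$$

*Step 3: the correction.* Since $\hat z=z$ on the event above, it suffices to analyze (4) with $z$ in place of $\hat z$. Fix $(i,j,k)$, and write $Z=Z^{(j)}$, $W=W_k$, $\hat J=\hat J_k$ and $\Gamma=C^{(i)}-\Sigma$. Then $Z$, $(W,\hat J)$ and $\Gamma$ are independent. By (21), the norms $\|W-\Sigma\|$, $\|ZW-I\|$ and $\|\hat J^{-1}-J^{-1}\|$ are all $\lesssim\varepsilon$.

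Since $W(ZC^{(i)}-I)=W(Z-\Theta_0)\Sigma+WZ\Gamma$, we have
$$\hat\Theta^{(i)}-\Theta_0=\mathcal L(N_T+N')-\hat J^{-1}\Pi_z(WZ\Gamma),\qquad\mathcal LB=\hat J^{-1}\Pi_z\{WB(W-\Sigma)\}.\tag{22}$$
Here $N_T$ and $N'$ belong to fold $j$, while $\mathcal L$ depends only on fold $k$ and has norm $\lesssim\varepsilon$. We bound the first term by (19), conditionally on fold $k$, and by (21). Given folds $j$ and $k$, the second term is a regular noise by Lemma 1, so Lemma 3 applies. This gives $\|\hat\Theta^{(i)}-\Theta_0\|\lesssim\varepsilon$.

Now fix $A\in\mathcal S_z$ with $\|A\|_F=1$. By (22),
$$\langle A,\hat\Theta^{(i)}-\Theta_0+J^{-1}\Pi_z\Gamma\rangle=\langle\mathcal L^*A,N_T+N'\rangle+\langle J^{-1}A-ZW(\hat J^{-1}A),\Gamma\rangle.$$
In each inner product on the right, the first matrix has Frobenius norm $\lesssim\varepsilon$ and is independent of the second. By (19), (21) and (9), the right side is $\lesssim\varepsilon\sqrt{\ell/b}\asymp\sqrt{d\ell^5}/n$ in absolute value. The average of the three matrices $\Gamma$ is $C-\Sigma$, so
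$$\big|\langle A,\hat\Theta-\Theta_0\rangle+\langle J^{-1}A,C-\Sigma\rangle\big|\lesssim\sqrt{d\ell^5}/n.\tag{23}$$
Taking $A=A_a$ for each $a\in z$ completes (a).

For (b), take $A=\sum_ac_aA_a$. The variable $\langle J^{-1}A,C-\Sigma\rangle$ has variance $2c^\top J^{-1}c/n\asymp1/n$. By (10), its standardized law is within $O(n^{-1/2})$ of the normal law. Since (23) fails with probability $O(1/n)$ and $\Phi$ is Lipschitz, (b) follows. ∎

### S.4 PROOF OF THEOREM 3

We use the notation of Section S.2. Let $\theta_0$ and $\tilde\theta$ be the diagonal values of $\Theta_0$ and $\tilde\Theta$, so that $P=\Theta_0/\theta_0$. Write $\Theta=\theta(P+B)$, where $B\in\mathcal S_z$ has zero diagonal. Then
$$2L=\theta\|C^{1/2}(P+B)\|_F^2-p\log\theta.$$
Hence
$$p/\tilde\theta=\min_B\|C^{1/2}(P+B)\|_F^2=\operatorname{tr}(PCP)-g,$$
where $g\ge0$ is the gain from fitting the edges.

We first bound $g$ from below. Let $\Delta=\sum y_aA_a$, summed over the edge classes in $z$, with $y_a=\operatorname{tr}(A_aCP)=\langle\Psi(A_a),C-\Sigma\rangle$. This is a regular noise, and $R(\Delta)=\Delta$. Taking $B=-t\Delta$ gives
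$$g\ge g_t:=2t\|\Delta\|_F^2-t^2\|C^{1/2}\Delta\|_F^2.$$
By (12), $\mathbb E\|\Delta\|_F^2\asymp s/n$. By hypercontractivity and Lemma 4, both squared norms have $L^2$ norm $\lesssim s/n$. For a small constant $t$, we therefore have $\mathbb Eg_t\gtrsim s/n$ and $\mathbb Eg_t^2\lesssim(s/n)^2$. The Paley–Zygmund inequality, applied to the positive part of $g_t$, shows that $g\gtrsim s/n$ with probability bounded away from zero.

Put $\zeta=1-\theta_0\operatorname{tr}(PCP)/p$. It has mean zero and variance $\sigma^2=2\|P\|_F^2/(np^2)\asymp1/(np)$, and $\zeta/\sigma\to N(0,1)$ by (10). Since $R(\Theta_0)=0$, taking $B=\Theta_0$ in (16) shows that the diagonal value of $\Delta_1$ is $\theta_0\zeta$. Thus (6) for the vertex coordinate says that $(\tilde\theta-\theta_0)/(\theta_0\sigma)\to N(0,1)$. As $\sigma\to0$, this would imply
$$\frac{1-\theta_0/\tilde\theta}{\sigma}=\frac\zeta\sigma+g'\to N(0,1),\qquad g'=\frac{\theta_0g}{p\sigma}\ge0.$$
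Then $\mathbb E\{\arctan(\zeta/\sigma+g')-\arctan(\zeta/\sigma)\}\to0$. Since $\zeta/\sigma$ is tight, this forces $g'\to0$ in probability. But $g'\gtrsim s/\sqrt{np}$ with probability bounded away from zero, a contradiction. ∎

### S.5 PROOF OF THEOREM 4

Let $q$ be a power of two with $r<q\le2r$. Let $h_0,\dots,h_{q-1}$ be the normalized rows of a $q\times q$ Hadamard matrix, with $h_0$ constant and positive. Take a hub of $q$ vertices and a set of $r$ leaves as the two vertex classes. The edges inside the hub form one class, which is the class $a$ of the theorem. The edges from leaf $j$ to the hub form two classes, according to the sign of $h_j$.

The two classes of leaf $j$ contribute $e_je_j^\top+(h_0h_0^\top+h_jh_j^\top)/2$ to $M$, where $e_j$ is the coordinate vector of that leaf. Each of the three other classes contributes a matrix of norm at most one. Hence $\delta\asymp r$.

For $x\in\mathbb R^{q+r}$, let $x_1,\dots,x_r$ be its leaf coordinates, and let $t_j$ be the inner product of its hub part with $h_j$. For $\gamma\in\mathbb R^r$ with $|\gamma|^2\le1/10$, define $\Theta_\gamma$ by
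$$x^\top\Theta_\gamma x=9\Big[2t_0^2+\sum_{j=1}^r\{(x_j-\gamma_jt_0)^2+(t_j+x_j)^2\}+\sum_{j>r}t_j^2\Big].\tag{24}$$
The map $(t_0,x_j,t_j)\mapsto(\sqrt2\,t_0,\ x_j-\gamma_jt_0,\ t_j+x_j)$ and its inverse both have norm at most 3. So (1) holds with $K=81$.

The hub block of $\Theta_\gamma$ is $9\{I+(1+|\gamma|^2)h_0h_0^\top\}$, the leaf block is $18I$, and the hub part of the column of leaf $j$ is $9(h_j-\gamma_jh_0)$. Thus $\Theta_\gamma$ respects the coloring. Its edge coefficients are $9(\pm1-\gamma_j)$ and
$$\beta_a=9(1+|\gamma|^2)\sqrt{1-1/q}.$$
All of them exceed one in absolute value.

We now use the classical sign mixture (Ingster and Suslina 2003). Compare $\gamma=0$ with independent random signs $\gamma_j=\pm\alpha$, where $\alpha^2=1/(10n\sqrt r)$. Then $|\gamma|^2=\sqrt r/(10n)\le1/10$. Since $q\ge4$, the two values of $\beta_a$ differ by more than $2\sqrt r/(3n)$.

Let $u\in\mathbb R^n$ collect the observed values of $3t_0$. Its law is free of $\gamma$, and $\mathbb E|u|^2=n/2$. By (24), given $u$, the vectors of observed values of $3x_j$ are independent with laws $N(\gamma_ju,I)$. The variables $t_j+x_j$ for $1\le j\le r$ and $t_j$ for $j>r$ are independent of these, and their law is free of $\gamma$. The conditional chi-squared divergence of the mixture from the null is therefore
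$$\cosh^r(\alpha^2|u|^2)-1\le\exp(r\alpha^4|u|^4/2)-1.$$

With probability at least $0.9$ we have $|u|^2\le5n$, and then the divergence is at most $e^{1/8}-1$. The total variation distance is thus at most $0.1+\frac12(e^{1/8}-1)^{1/2}<1/3$. The two error probabilities of any test consequently sum to at least $2/3$. Applying this to the test that picks the value of $\beta_a$ nearer to $\check\beta_a$ proves the theorem. ∎
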